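# Exact Recovery in Sublinear Time for Semirandom Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a semirandom stochastic block model, a random graph with two hidden communities is handed to an adversary, who inspects it and inserts any number of edges inside the communities. Semidefinite programming survives such changes. Bhaskara et al. showed that the unnormalized Laplacian survives restricted versions of them, while the normalized Laplacian does not. All of these methods read the whole graph.

We determine how much of the graph must be read to find the community of a given vertex. The answer is $m^{1/2\pm o(1)}$, where $m$ is the number of edges after the insertions.

Our algorithm labels *every* vertex correctly, with $m^{1/2+o(1)}$ time for preprocessing and for each query. It works down to the information-theoretic threshold for exact recovery, against an adaptive adversary with no budget. Our lower bound shows that $\sqrt m/\mathrm{polylog}\,n$ probes are needed even to beat random guessing, and even against an oblivious adversary. Thus edges that agree with the planted partition can raise the cost of local recovery from $n^{1/2+o(1)}$ to $n^{1-o(1)}$.

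## 1 Introduction

The graph bisection problem asks for two hidden communities $P_1,P_2$ of equal size in an $n$-vertex graph. Its standard average-case version is the symmetric stochastic block model $\mathsf{SSBM}(n,p,q)$. Pairs inside a community (*internal* pairs) are joined with probability $p$, the other (*crossing*) pairs are joined with probability $q$, and all choices are independent. For $p=a\log n/n$ and $q=b\log n/n$, exact recovery is possible if $\sqrt a-\sqrt b>\sqrt2$ and impossible if $\sqrt a-\sqrt b<\sqrt2$ [ABH16, MNS16].

Semirandom models [BS95, FK01] test whether an algorithm depends on fine details of this distribution. An adversary may alter the graph, but only in ways that favor the planted partition. Semidefinite programming passes the test down to the threshold [FK01, HWX16], at a considerable computational price.

Bhaskara, Jha, Kapralov, Manoj, Mazzali and Wrzos-Kaminska [BJK+24] asked whether cheap spectral algorithms pass it too. They found that the choice of matrix matters. The second eigenvector of the unnormalized Laplacian tolerates several kinds of edge insertion. That of the normalized Laplacian can misclassify a constant fraction of the vertices.

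This finding bears on the cheapest spectral algorithms of all. A *clustering oracle* [Pen20, GKL+21, KKW26] reports the community of a vertex after reading a small part of the graph. These oracles simulate the simple random walk and need each community to have large conductance. Both are properties of the normalized Laplacian, and two large cliques inserted into $P_1$ reduce its conductance to $O(\log n/n)$.

**Question 1.** *Can the communities of a semirandom graph be recovered in sublinear time? If so, what do the inserted edges cost?*

We approach the question through the walk generated by the unnormalized Laplacian, which crosses every incident edge at rate one. We also allow this walk to die.

> **Algorithm 1.** $\mathsf{Walk}(v,t,\zeta)$
> 1. Draw an exponential variable of rate $(1+\zeta)\deg(v)$ and subtract it from $t$. If $t<0$, return $v$.
> 2. With probability $\zeta/(1+\zeta)$, return "dead."
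> 3. Replace $v$ by a uniformly random neighbor and go to step 1.

**Main contributions.**

- We give a clustering oracle with preprocessing and query time $m^{1/2+o(1)}$ that misclassifies no vertex. It works whenever $\sqrt a-\sqrt b>\sqrt2$, for all sets of inserted internal edges simultaneously. To our knowledge, no sublinear-time oracle was known to reach this threshold even without an adversary.
- We prove a lower bound of $\sqrt m/\mathrm{polylog}\,n$ for all algorithms, over the whole range $n\log n\lesssim m\lesssim n^2$. So insertions leave the recovery threshold unchanged but make the local problem polynomially harder.

**Outline.** Section 2 states the model and the theorems. Section 3 explains the proofs and discusses earlier work. Appendices A.1–A.6 prove the upper bound, and Appendix A.7 proves the lower bound.

## 2 Models and main results

**Matrices related to graphs.** Graphs are simple and undirected, on $V=\{1,\dots,n\}$. The input graph $G$ has degree vector $d$, degree matrix $\mathbf D$, adjacency matrix $\mathbf A$ and unnormalized Laplacian $\mathbf L=\mathbf D-\mathbf A$. The transition matrix of Algorithm 1 is $e^{-t(\mathbf L+\zeta\mathbf D)}$. Let $\sigma[v]=1$ on $P_1$ and $\sigma[v]=-1$ on $P_2$, and let $P(v)$ be the community of $v$.

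**Access to the graph.** A *probe* asks for the degree of a vertex, for its $i$-th neighbor, or whether two vertices are adjacent. Our algorithm uses only the first two kinds, and our lower bound allows all three. Probes, arithmetic operations and draws of uniform or exponential variables take unit time.

Algorithms are given $n,a,b$ and an upper bound $m\le n^2/2$ on the number of edges. A bound within a constant factor of the truth can be found with $\widetilde O(\sqrt n)$ degree probes [Fei06].

**Definition 2.1 (Exact clustering oracle).** An *exact clustering oracle of cost $T$* consists of a randomized preprocessing procedure and a randomized query procedure, each with expected running time at most $T$. With probability at least $1-n^{-2}$ over the preprocessing, there must be a sign $\varsigma$ such that, for every $v$, the query at $v$ returns $\varsigma\sigma[v]$ with probability at least $1-n^{-3}$.

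In particular, the answers at all $n$ vertices form the partition $\{P_1,P_2\}$ with probability at least $1-1/n$.

### 2.1 Adaptive insertion model

**Model 1.** Fix constants $a>b>0$, and let $p=a\log n/n$ and $q=b\log n/n$.

1. Nature draws $G_0\sim\mathsf{SSBM}(n,p,q)$.
2. An adversary who knows $G_0$ and $\sigma$ adds any set of internal edges, producing $G$. The adversary also orders the adjacency lists.

This is the model of [FK01] without deletions. It contains the nonhomogeneous model $\mathsf{NSSBM}(n,p,\bar p,q)$ of [BJK+24], where each internal pair has its own probability in $[p,\bar p]$, for every $\bar p\le1$.

**Theorem 1.** *Suppose $\sqrt a-\sqrt b>\sqrt2$. There are a constant $C=C(a,b)$ and an algorithm with the following property. With probability $1-o(1)$ over $G_0$, for every $G$ with at most $m$ edges that the adversary can produce, the algorithm is an exact clustering oracle of cost*
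$$\sqrt m\cdot n^{C/\log\log n}.$$

The constant $\sqrt2$ cannot be lowered, since the adversary may do nothing. Note that the algorithm is not plain spectral bisection. It has a spectral stage followed by a nonlinear stage.

### 2.2 The cost of inserted edges

Let $2s$ divide $n$, and split $V$ into $k=n/s$ known blocks of size $s$. Assign a uniformly random half of the blocks to $P_1$ and the rest to $P_2$. Draw $G_0$, turn each block into a clique, and order each adjacency list at random. Call the resulting distribution $\mathcal D_s$.

Given $\sigma$, the graph is drawn from a member of $\mathsf{NSSBM}(n,p,1,q)$. With high probability it has $\Theta(n(s+\log n))$ edges.

**Theorem 2.** *Fix any $a>b>0$ and let $s\le n/\log^4n$. Let $u,v$ be vertices in different blocks. An algorithm that makes at most $\sqrt{ns}/\log^4n$ probes to $G\sim\mathcal D_s$ outputs $\sigma[u]\sigma[v]$ with probability at most $1/2+o(1)$.*

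Taking $n$ and $s$ to be powers of two shows that Theorem 1 is optimal, up to $n^{o(1)}$, for every $m$ from $\Theta(n\log n)$ to $\Theta(n^2)$. The lower bound also applies to a uniformly random pair $u,v$. Hence weak and exact local recovery have the same exponent above the threshold.

### 2.3 Open problems

We do not handle deletions of crossing edges. Our proof uses the fact that the walk crosses original edges faster than it forgets its starting community, and deletions can destroy this. We also do not know the right order of the $n^{o(1)}$ factor, or the optimal cost when $nq$ is polynomially large. Finally, our constants are large, and a practical version of the algorithm would need further ideas.

## 3 Analysis sketch

Call the edges of $G_0$ *original*. Internal edges can only increase $\mathbf L$ in the semidefinite order, and they do not change $\mathbf L\sigma$. As observed in [BJK+24], the second eigenvector of $\mathbf L$ therefore stays close to $\sigma$ in Euclidean norm. Three obstacles separate this fact from Theorem 1.

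**The walk must be short.** The bias of the walk toward its starting community decays like $e^{-nqt}$. Waiting until the walk mixes in $\ell_2$ would lose a polynomial factor in $n$. We stop much earlier, after $O(\log n/\log\log n)$ jumps along original edges.

At that time the heat kernel is a sum of two parts. One has entries at most $n^{-1+o(1)}$, and the other has mass far below the bias. We record the places seen by many walks as a *set* and cap the size of the intersection of two such sets. These two operations control the second part. They yield a bounded function whose correlation with the second eigenvector is $n^{-o(1)}$, and another short walk amplifies that correlation.

**The walk is expensive in dense regions.** If all degrees are about $s$, a walk costs about $s$ probes, so the usual $\sqrt n$ walks cost $s\sqrt n$. But such a walk also sees about $s$ distinct vertices. Counting collisions along the trajectories reduces the number of walks to $\sqrt{n/s}$ and the cost to $\sqrt{ns}\approx\sqrt m$.

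For irregular graphs there is a further difficulty. The eigenvector might nearly vanish on the dense regions, which would then be costly and uninformative. This is why the walk dies. The second eigenpair $(\mu_2,f_2)$ of $\mathbf L+\zeta\mathbf D$ satisfies
$$\frac{d\mu_2}{d\log\zeta}=\zeta\langle f_2,\mathbf Df_2\rangle.$$
The right side compares the collision signal $\langle f_2,\mathbf Df_2\rangle$ with the cost $1/\zeta$ of a walk. Integrating the identity shows that a random $\zeta$ has a good chance of balancing the two.

**Majority votes do not remove the last errors.** A mislabeled inserted clique votes for its own wrong label. We instead give each vertex a real value and move it toward the values of others, with a bounded pull per pair. Pulls within any set cancel, so a clique cannot support itself. Expansion of the original edges then shrinks the level sets by a factor of about $\log n$ per level. Only $O(\log n/\log\log n)$ rounds are needed, each with constant branching.

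**The lower bound.** In $\mathcal D_s$, finding an edge that leaves a block costs about $s/\log n$ probes. Linking two given blocks takes about $\sqrt{n/s}$ such edges. The main work is to show that the degrees, which are cheap to read, reveal almost nothing.

### 3.1 Related work

**Community detection.** The threshold is due to [ABH16, MNS16], who also use the scheme of rough recovery followed by local correction. Spectral algorithms attain it without an adversary [AFWZ20, DLS21]. The comparison between the minimum degree and $nq$ in Lemma A.1 plays the same role in [DLS21].

**Semirandom and monotone adversaries.** The closest work is [BJK+24], which is the source of our choice of matrix. Its guarantees require either a bounded ratio $\bar p/(p-q)$ or internal degrees of order at least $\sqrt n$. A near-linear time approximation algorithm for a more general semirandom cut model is given in [CdM24]. Monotone changes are known to move the weak recovery threshold at constant degree [MPW16]. Theorem 2 exhibits a different cost, which persists far above the exact recovery threshold.

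**Sublinear algorithms.** Collision statistics of random walks go back to [GR00]. Clustering oracles [Pen20, GKL+21, KKW26, SZPH26] treat bounded-degree graphs whose clusters are expanders with small outer conductance $\epsilon$. They allow many clusters and worst-case inputs. Their running time exceeds $\sqrt n$ by a power of $n$ depending on $\epsilon$, and they may misclassify a fraction of the vertices. In that setting an extra power of $n$ is unavoidable [CKK+18].

Splitting vertices of high degree and hiding edges in long adjacency lists both appear in [KKR04]. Lemma A.4 is in the spirit of [BF96].

**Nonlinear diffusion.** Our correction step is a smoothed total variation flow, related to the graph dynamics of [BF12, vGGOB14]. We analyze it with barriers and level sets, which are classical tools for elliptic equations. Yang and Ma [YM26] use shrinking level sets for semirandom ranking.

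## A Deferred proofs

**Notation in the proofs.** Put $\ell=\log n$ and $j=\lceil\ell/\log\ell\rceil$. Then $\ell^j\ge n$ and $e^{O(j)}=n^{O(1/\log\log n)}$. For fixed $c>0$, the quantity $e^{-cj}$ is smaller than any fixed power of $1/\ell$. Constants depend only on $a,b$, all $o(1)$ terms are uniform in $G$, and $n$ is large.

We write $\langle x,y\rangle=\frac1n\sum_zx[z]y[z]$ and $\|x\|^2=\langle x,x\rangle$, whatever the index set. The usual norms are $|x|_1$ and $|x|_2$. Inequalities between matrices are entrywise unless written with $\succeq$. We often use the Schur test: a nonnegative matrix with row and column sums at most $c$ has operator norm at most $c$.

The matrices $\mathbf A_0,\mathbf L_0$ and the internal and crossing degrees $d_{\sf in},d_{\sf out}$ refer to $G_0$. The matrix $\bar{\mathbf A}=\mathbb E\mathbf A_0+p\mathbf I$ has range spanned by $\mathbf 1$ and $\sigma$.

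### A.1 Concentration of degrees and of the adjacency matrix

**Lemma A.1.** *If $\sqrt a-\sqrt b>\sqrt2$, there are constants $\gamma\in(0,1]$ and $C_0\ge\max\{a,1\}$ such that, with probability $1-o(1)$:*

1. *for all $v$, $\ (b+3\gamma)\ell\le d_{\sf in}[v]+d_{\sf out}[v]\le C_0\ell$;*
2. *for all $v$, $\ d_{\sf in}[v]\ge\max\{d_{\sf out}[v],b\ell/2\}+\gamma\ell$;*
3. *$\|\mathbf A_0-\bar{\mathbf A}\|_{\rm op}\le C_0\sqrt\ell$ and $\|d_{\sf out}-\frac{b\ell}2\mathbf 1\|\le C_0\sqrt\ell$.*

*Proof.* For fixed $x,y$,
$$\mathbb E\,e^{xd_{\sf in}[v]+yd_{\sf out}[v]}\le n^{\frac a2(e^x-1)+\frac b2(e^y-1)+o(1)}.$$
Let $\varrho=\sqrt{a/b}$ and $I=(\sqrt a-\sqrt b)^2/2>1$. Taking $y=-x=\log\varrho$ gives
$$\Pr[d_{\sf in}[v]-d_{\sf out}[v]\le\gamma\ell]\le n^{-I+O(\gamma)+o(1)}.$$
Taking $x=y=-\log\frac{a+b}{2b}$ gives
$$\Pr[d_{\sf in}[v]+d_{\sf out}[v]\le(b+3\gamma)\ell]\le n^{-I'+O(\gamma)+o(1)},$$
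where $I'-I=b\big(\varrho-1-\log\frac{\varrho^2+1}2\big)\ge0$. Taking $x=y=1$ handles the upper tail. For small $\gamma$, a union bound gives item 1 and $d_{\sf in}-d_{\sf out}\ge\gamma\ell$. Adding the two lower bounds gives the rest of item 2.

By [LR15, Theorem 5.2], a graph with independent edges of probability at most $a\ell/n$ satisfies $\|\mathbf A_0-\mathbb E\mathbf A_0\|_{\rm op}=O(\sqrt\ell)$ with probability at least $1-1/n$. The last claim follows from $2d_{\sf out}[v]=(\mathbf A_0\mathbf 1)[v]-\sigma[v](\mathbf A_0\sigma)[v]$. ∎

Through Appendix A.6, fix a graph $G_0$ with these properties and any $G$ obtained from it. The only remaining randomness is the algorithm's.

### A.2 Eigenvalues and eigenvectors

Let $\mathbf M=\mathbf L+\zeta\mathbf D$ have eigenvalues $\mu_1\le\mu_2\le\cdots$ and orthonormal eigenvectors $f_1,f_2,\dots$. We have $(\mathbf L\sigma)[v]=(\mathbf L_0\sigma)[v]=2d_{\sf out}[v]\sigma[v]$. Hence $\|\mathbf L_0\sigma-b\ell\sigma\|=O(\sqrt\ell)$, and
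$$\lambda^\star:=\langle\sigma,\mathbf L\sigma\rangle=b\ell+O(\sqrt\ell).$$

**Lemma A.2.** *Suppose $\zeta\ge0$ and $\mu_2\le\lambda^\star+2$, as is the case for $\zeta=0$. Then*
$$\mu_1=o(\ell),\qquad\mu_2=(b+o(1))\ell,\qquad\mu_3\ge(b+2\gamma)\ell.$$
*With suitable signs, $\|f_1-\mathbf 1\|=o(1)$ and $\|f_2-\sigma\|=o(1)$.*

*Proof.* If $y\perp\mathbf 1,\sigma$, then $\bar{\mathbf A}y=0$, so Lemma A.1 gives $\langle y,\mathbf L_0y\rangle\ge(b+2\gamma)\ell\|y\|^2$. Since $\mathbf M\succeq\mathbf L_0$, the bound on $\mu_3$ follows. Moreover, every unit vector $x=c\sigma+y$ orthogonal to $\mathbf 1$ satisfies
$$\langle x,\mathbf L_0x\rangle\ge b\ell+2\gamma\ell\|y\|^2-O(\sqrt\ell).\tag{A.1}$$
This gives the estimate for $\mu_2$.

Choose a unit vector $x\perp\mathbf 1$ in the span of $f_1,f_2$. Then $\langle x,\mathbf Mx\rangle\le\lambda^\star+2$. By (A.1), up to sign, $\|x-\sigma\|=o(1)$ and $\langle x,(\mathbf M-\mathbf L_0)x\rangle=o(\ell)$.

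The matrix $\mathbf M-\mathbf L_0$ is a Laplacian plus a nonnegative diagonal matrix. Its quadratic form does not increase when $x$ is replaced by its entrywise absolute value $x'$. Also $\langle x',\mathbf L_0x'\rangle\le2C_0\ell\|x'-\mathbf 1\|^2=o(\ell)$. Therefore $\mu_1=o(\ell)$.

Now (A.1) forces $\|f_1-\mathbf 1\|=o(1)$. It follows that $\langle x,f_1\rangle=o(1)$, so $\pm f_2$ is within $o(1)$ of $x$. ∎

Call $\zeta$ *good* if $\mu_2\le\lambda^\star+2$ and $\zeta\langle f_2,\mathbf Df_2\rangle\ge1/(4\ell)$. Let $\zeta_0=n/(4m)$.

**Lemma A.3.** *If $\log\zeta$ is uniform on $[\log\zeta_0,0]$, then $\zeta$ is good with probability $\Omega(\ell^{-2})$.*

*Proof.* Unit vectors in the span of $\mathbf 1,\sigma$ have squared entries at most $2$. So $\mu_2\le\lambda^\star+4\zeta m/n$, which equals $\lambda^\star+1$ at $\zeta_0$. At $\zeta=1$ we have $\mu_2\ge\min_vd[v]>\lambda^\star+2$. Let $\zeta_1$ be the first value at which $\mu_2=\lambda^\star+2$.

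By Lemma A.2, $\mu_2$ is simple on $[\zeta_0,\zeta_1]$, so its derivative there is $\langle f_2,\mathbf Df_2\rangle$. Thus
$$\int_{\log\zeta_0}^{\log\zeta_1}\zeta\langle f_2,\mathbf Df_2\rangle\,d\log\zeta\ge1.$$
Since $\log(1/\zeta_0)\le2\ell$, values that are not good contribute at most $1/2$. The integrand is at most $\mu_2=O(\ell)$, so the good values have measure $\Omega(1/\ell)$. ∎

### A.3 The heat kernel

Write $\mathbf H_t=e^{-t\mathbf M}$. This matrix is symmetric and nonnegative, with row sums at most one. Because $G$ is simple, *the walk enters any given vertex at rate at most one*.

**Lemma A.4.** *From any starting vertex, the expected cost of Algorithm 1 is $O(1+1/\zeta)$ if $\zeta>0$. It is $O(\sqrt m)$ if $\zeta=0$ and $t\le1$.*

*Proof.* The first claim follows from step 2. For the second, call a vertex heavy if its degree exceeds $\sqrt m$. Jumps out of the other vertices occur at rate at most $\sqrt m$. There are at most $2\sqrt m$ heavy vertices, so jumps into them occur at rate at most $2\sqrt m$. Jumps out of heavy vertices outnumber jumps into them by at most one. ∎

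**Lemma A.5.** *There is a constant $K$ such that the following holds for every $\zeta\ge0$. Put*
$$t_0=Kj/\ell,\qquad\Lambda=4e^{2C_0Kj},\qquad\varepsilon=e^{-(b+2\gamma)Kj}.$$
*Then $\mathbf H_{t_0}=\mathbf F+\mathbf E$, where both matrices are symmetric and nonnegative, the entries of $\mathbf F$ are at most $\Lambda/n$, and the row sums of $\mathbf E$ are at most $\varepsilon$.*

*Proof.* Expand by the number $i$ of jumps along original edges:
$$\mathbf H_{t_0}=\sum_{i\ge0}\int_{r_0+\dots+r_i=t_0}\mathbf W_{r_0}\mathbf A_0\mathbf W_{r_1}\cdots\mathbf A_0\mathbf W_{r_i}\,dr_1\cdots dr_i .$$
Here $\mathbf W_r=e^{-r(\mathbf M+\mathbf A_0)}$ is symmetric and nonnegative, with row sums at most one. Let $\mathbf E$ collect the terms with $i<2j$, and let $\mathbf F$ collect the rest.

Original edges are crossed at rate at least $(b+3\gamma)\ell$. With $z=(b+3\gamma)Kj$ and $K$ large, each row sum of $\mathbf E$ is therefore at most
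$$\Pr[\mathsf{Poisson}(z)<2j]\le e^{-z}(ez/2j)^{2j}\le\varepsilon.$$

For $x\ge0$, Lemma A.1 gives
$$|\mathbf A_0x|_1\le C_0\ell|x|_1,\qquad|\mathbf A_0x|_2\le C_0\sqrt\ell\,|x|_2+C_0\ell\,n^{-1/2}|x|_1.$$
The matrices $\mathbf W_r$ contract both norms. By induction, a product with $i$ factors $\mathbf A_0$ maps a standard basis vector to a vector of Euclidean norm at most $(2C_0\ell)^i(\ell^{-i/2}+n^{-1/2})$. For $i\ge j$ this is at most $2(2C_0\ell)^in^{-1/2}$.

If $i\ge2j$, split the product into two parts with at least $j$ such factors each. By Cauchy–Schwarz, its entries are at most $4(2C_0\ell)^i/n$. The domain of integration has volume $t_0^i/i!$, and summing over $i$ bounds $\mathbf F$. ∎

### A.4 Collisions

For $\zeta\in[\zeta_0,1]$, set
$$s=1/\zeta,\qquad R=\lceil\sqrt{n/s}\rceil,\qquad\eta=\varepsilon^2/\Lambda,\qquad\nu=\eta s.$$
Then $1\le s\le4m/n\le2n$, $R\le3\sqrt{n/s}$ and $\eta=e^{-\Theta(j)}$.

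Give each vertex $x$ a collection of $k_x=\lceil\zeta d[x]\rceil$ *slots*. To draw a *sketch* from $u$, run $R$ independent walks from $u$ with parameter $\zeta$ until time $t_0+1$. During $[t_0,t_0+1]$, a living walk at $x$ emits marks at rate $\eta d[x]$, each on a uniformly random slot of $x$. The sketch is the set of marked slots.

Let $\mathbf N[y,z]$ be the expected number of marks put on slot $z$ by a walk that is alive at $y$ at time $t_0$. Let $\mathbf N'[y,z]$ be the probability that it marks $z$ at least once. For a slot $z$ of $x$,
$$\mathbf N[y,z]=\frac{\eta d[x]}{k_x}\int_0^1\mathbf H_r[y,x]\,dr.\tag{A.2}$$

**Lemma A.6.**

1. *The row and column sums of $\mathbf N$ are at most $\nu$, and $(1-2\eta)\mathbf N\le\mathbf N'\le\mathbf N$.*
2. *If $X$ is the size of the intersection of independent sketches from two given vertices, then $\mathbb EX^2\le6\,\mathbb EX\,(1+\nu+\mathbb EX)$.*

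*Proof.* The marking rate is $\nu$ times the death rate. So from any state, a walk emits at most $\nu$ further marks in expectation. This bounds the row sums. The column sums are at most $\eta d[x]/k_x\le\nu$.

Each stay at $x$ produces at most $\eta$ marks in expectation. After a mark at $x$, there remain the current stay and, in expectation, at most one more. Hence $\mathbf N\le(1+2\eta)\mathbf N'$, which completes item 1.

For item 2, give the slots fixed weights in $[0,1]$, and let $Z$ be the total weight of a sketch. Run the walks one after another, and let $I_i$ be the weight newly covered by the $i$-th mark. Then $Z^2\le2\sum_iI_i\sum_{i'\ge i}I_{i'}$.

Given the history up to mark $i$, the inner sum has expectation at most $1+\nu+\mathbb EZ$. The three terms account for that mark, the rest of its walk, and the later walks. Therefore
$$\mathbb EZ^2\le2\,\mathbb EZ\,(1+\nu+\mathbb EZ).$$
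Apply this to the second sketch, conditionally on the first sketch $S$. With $Z'=\mathbb E[X\mid S]$, it gives $\mathbb E[X^2\mid S]\le2Z'(1+\nu+Z')$. The variable $Z'$ is the weight of $S$ under fixed weights in $[0,1]$, so a second application proves item 2. ∎

By Lemma A.4 and item 1, a sketch has expected cost $O(Rs)=O(\sqrt m)$, apart from a factor $O(\ell)$ for set operations.

For a set $S$ of slots, define $\phi_S\in[0,1]^V$ by
$$\phi_S[v]=\mathbb E\min\{\eta|S\cap S'|/s,\,1\},$$
where $S'$ is a sketch from $v$.

**Lemma A.7.** *Let $\zeta$ be good, and let $S$ be a sketch from a uniformly random vertex. With probability at least $\eta^8/2$, we have $|\langle\phi_S,f_2\rangle|\ge\eta^4/2$.*

*Proof.* Write $\mathbf H=\mathbf H_{t_0}$ and $\theta=e^{-t_0\mu_2}$. By Lemma A.2,
$$\varepsilon/\theta\le e^{-\gamma Kj}.\tag{A.3}$$
Let $\mathbf\Phi[u,z]=1-(1-(\mathbf{HN}')[u,z])^R$ be the probability that a sketch from $u$ contains $z$.

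**The signal.** Put $\xi_x=\zeta d[x]$, so that $k_x\le1+\xi_x$. By (A.2),
$$\|\mathbf N^\top f_2\|^2\ge\nu^2\Big(\frac{1-e^{-\mu_2}}{\mu_2}\Big)^2\frac1n\sum_x\frac{\xi_x^2}{1+\xi_x}f_2[x]^2=\Omega(\nu^2\ell^{-4}).$$
The last step is Jensen's inequality. The function $\xi^2/(1+\xi)$ is convex and increasing, and $\xi_x$ has mean at least $1/(4\ell)$ under the weights $f_2[x]^2/n$.

The entries of $R\mathbf{FN}'$ are at most $R\Lambda\nu/n\le5\eta\Lambda$. Using $1-(1-x)^R\ge Rx(1-Rx)$ and Lemma A.6, we get
$$(1-7\eta\Lambda)R\mathbf{FN}\le\mathbf\Phi\le R\mathbf{HN}.$$
The Schur test then gives $\|R\mathbf{HN}-\mathbf\Phi\|_{\rm op}\le R\nu(\varepsilon+7\varepsilon^2)$. Since $\mathbf Hf_2=\theta f_2$, (A.3) yields $\|\mathbf\Phi^\top f_2\|=\Omega(R\nu\theta\ell^{-2})$.

Let $X_{uv}$ be the intersection size of independent sketches from $u$ and $v$. The matrix $\mathbf K=\mathbf{\Phi\Phi}^\top$ has entries $\mathbb EX_{uv}$, and we have shown
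$$\langle f_2,\mathbf Kf_2\rangle=\Omega(R^2\nu^2\theta^2\ell^{-4}).\tag{A.4}$$

**The effect of the cap.** Let $\widetilde{\mathbf K}[u,v]=\mathbb E\min\{X_{uv},s/\eta\}$. The matrix $\mathbf Q=\mathbf{NN}^\top/\nu^2$ has row and column sums at most one, and
$$\mathbf K\le R^2\nu^2\,\mathbf{HQH}=R^2\nu^2(\mathbf{EQE}+\mathbf{FQH}+\mathbf{EQF}).$$
The last two terms contribute at most $2R^2\nu^2\Lambda/n\le18\eta^2\Lambda s\le s$ to each entry. Put $\mathbf K'=R^2\nu^2\mathbf{EQE}$.

If $\mathbf K[u,v]>2s$, it follows that $\mathbf K[u,v]\le2\mathbf K'[u,v]$. Otherwise, Lemma A.6 gives
$$\mathbb E(X_{uv}-s/\eta)_+\le\frac\eta s\,\mathbb EX_{uv}^2\le24\eta\,\mathbf K[u,v].$$
Together these give $0\le\mathbf K-\widetilde{\mathbf K}\le2\mathbf K'+24\eta\mathbf K$, so $\|\mathbf K-\widetilde{\mathbf K}\|_{\rm op}\le26R^2\nu^2\varepsilon^2$. By (A.3), the bound (A.4) also holds for $\widetilde{\mathbf K}$.

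**Conclusion.** If $u$ is the random starting vertex of $S$, then
$$\mathbb E\big[f_2[u]\langle\phi_S,f_2\rangle\big]=\frac\eta{ns}\langle f_2,\widetilde{\mathbf K}f_2\rangle=\Omega(\eta^3\theta^2\ell^{-4}).$$
This is at least $\eta^4$, by (A.3) and $\eta\le\varepsilon^2$. By Cauchy–Schwarz, $\mathbb E\langle\phi_S,f_2\rangle^2\ge\eta^8$. The lemma follows because $|\langle\phi_S,f_2\rangle|\le1$. ∎

### A.5 Almost exact recovery

**Lemma A.8.** *In expected time $e^{O(j)}\sqrt m$, one can construct a randomized procedure $\mathsf{Rough}:V\to\{\pm1\}$ whose expected cost at every vertex is $e^{O(j)}\sqrt m$. With probability at least $1-n^{-2}$ over the construction, some sign $\varsigma$ satisfies*
$$\frac1n\sum_v\Pr[\mathsf{Rough}(v)\ne\varsigma\sigma[v]]=o(1).$$

*Proof.* Define $t_1,\Xi_1,t_2,\Xi$ in turn by
$$e^{-\gamma\ell t_1}=\eta^5,\quad\Xi_1=2\eta^{-4}e^{(b+\gamma)\ell t_1},\quad\Xi_1e^{-b\ell t_2/2}=\eta,\quad\Xi=\lceil2\Xi_1e^{\ell t_2}\rceil.$$
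Then $\Xi=e^{O(j)}$.

**Candidates.** A *candidate* consists of a value $\zeta$ drawn as in Lemma A.3, a sketch $S$ from a random vertex, and two uniformly random multiples $c_1,c_2$ of $1/8$ in $[-\Xi,\Xi]$. To evaluate it at $v$, we estimate
$$c_1(\mathbf H_{t_1}\phi_S)[v]+c_2(\mathbf H_{t_2}\mathbf 1)[v]\tag{A.5}$$
and return the sign of the estimate, breaking ties arbitrarily.

Both quantities in (A.5) have unbiased estimators with values in $[0,1]$. For the first, run a walk for time $t_1$. Return $0$ if it dies, and otherwise return $\min\{\eta|S\cap S'|/s,1\}$ for a sketch $S'$ from its endpoint. For the second, test whether a walk survives until $t_2$. Averaging $\lceil\Xi^2\ell\rceil$ copies of each estimates (A.5) with variance at most $2/\ell$. This costs $e^{O(j)}\sqrt m$ in expectation.

**Some candidate is accurate.** Suppose $\zeta$ is good and $|\langle\phi_S,f_2\rangle|\ge\eta^4/2$. Put $c_1^\star=e^{t_1\mu_2}/\langle\phi_S,f_2\rangle$. Expanding in eigenvectors and using $\mu_3-\mu_2\ge\gamma\ell$ gives
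$$\|c_1^\star\mathbf H_{t_1}\phi_S-f_2-c'f_1\|\le2\eta$$
for some $|c'|\le|c_1^\star|\le\Xi_1$. Put $c_2^\star=-c'e^{t_2\mu_1}/\langle\mathbf 1,f_1\rangle$. By Lemma A.2, $|c_2^\star|\le\Xi$ and $\mu_2-\mu_1\ge b\ell/2$, so
$$\|c_2^\star\mathbf H_{t_2}\mathbf 1+c'f_1\|\le2\eta.$$
With coefficients $c_1^\star,c_2^\star$, the vector (A.5) is thus within $o(1)$ of $\sigma$ in norm. Rounding the coefficients to the grid changes each entry by at most $1/8$. By Markov's and Chebyshev's inequalities, the rounded candidate has average error probability $o(1)$.

By Lemmas A.3 and A.7, a random candidate is this accurate with probability $e^{-O(j)}$. We draw $e^{O(j)}$ candidates, enough that one is accurate with probability at least $1-n^{-3}$.

**Selecting a candidate.** Let $x[v]\in[-1,1]$ be a candidate's expected output at $v$. Its *score* is
$$\langle x,e^{-\mathbf L/\ell}x\rangle-\langle x,\mathbf 1\rangle^2=\mathbb E\big[x[v](x[w]-x[w'])\big],$$
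where $v,w'$ are independent and uniform and $w=\mathsf{Walk}(v,1/\ell,0)$. Estimate each score from $\lceil\ell^3\rceil$ samples, using fresh evaluations. By Hoeffding's inequality, all estimates are accurate to $\ell^{-1/2}$ with probability at least $1-n^{-3}$. Let $\mathsf{Rough}$ be the candidate with the largest estimate.

By Lemma A.2 with $\zeta=0$, and up to $o(1)$ terms, every score lies between
$$e^{-b}\langle x,\sigma\rangle^2\quad\text{and}\quad e^{-b}\langle x,\sigma\rangle^2+e^{-b-2\gamma}(1-\langle x,\sigma\rangle^2).$$
An accurate candidate has score at least $e^{-b}-o(1)$. The winner therefore satisfies $|\langle x,\sigma\rangle|=1-o(1)$, as required. ∎

### A.6 Exact recovery

Condition on the success of Lemma A.8, and rename the communities so that $\varsigma=1$. Define the constants
$$\tau=\frac\gamma{2C_0^2},\qquad g=\frac{\gamma\tau}8,\qquad h=\frac{b\tau}2+2g,\qquad\delta=\frac g8.$$
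Let $\mathbf T=e^{-\tau\mathbf L/\ell}$. Let $\mathbf T'\le\mathbf T$ be the contribution of paths that use at least one original edge. Both matrices are symmetric. For sets $S,S'$, write $\mathbf T'(S,S')$ for the sum of the corresponding entries, and likewise for $\mathbf T$. Put
$$\alpha[v]=\mathbf T(v,V\setminus P(v)),\qquad\beta[v]=\mathbf T'(v,P(v)).$$

**Lemma A.9.**

1. *Every $v$ satisfies $\beta[v]\ge\max\{\alpha[v],h\}+g$.*
2. *All but $o(n)$ vertices satisfy $\alpha[v]\le h-g$.*
3. *For all $S,S'$, we have $\mathbf T'(S,S')\le\sqrt{|S||S'|/\ell}+|S||S'|/n$.*

*Proof.* For the walk from $v$ run for time $\tau/\ell$, let $J_{\sf in}$ and $J_{\sf out}$ count the jumps along original internal and crossing edges. Their means are the expected time integrals of $d_{\sf in}$ and $d_{\sf out}$ along the walk. By Lemma A.1,
$$\mathbb EJ_{\sf in}\ge\max\{\mathbb EJ_{\sf out},b\tau/2\}+\gamma\tau.$$
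Original edges are crossed at rate at most $C_0\ell$. So $J=J_{\sf in}+J_{\sf out}$ satisfies $\mathbb E[J(J-1)]\le(C_0\tau)^2=\gamma\tau/2$. Since every inserted edge is internal,
$$\alpha[v]\le\mathbb EJ_{\sf out},\qquad\beta[v]\ge\Pr[J=J_{\sf in}=1]\ge\mathbb EJ_{\sf in}-\gamma\tau/2.$$
This proves item 1.

As a function of $v$, the difference $\mathbb EJ_{\sf out}-b\tau/2$ equals $\int_0^{\tau/\ell}e^{-t\mathbf L}(d_{\sf out}-\frac{b\ell}2\mathbf 1)\,dt$. Its norm is $O(\ell^{-1/2})$, which proves item 2.

Weighting each path by $J$ shows that $\mathbf T'\le\int_0^{\tau/\ell}e^{-t\mathbf L}\mathbf A_0e^{-(\tau/\ell-t)\mathbf L}\,dt$. For $x,y\ge0$,
$$x^\top\mathbf A_0y\le C_0\sqrt\ell\,|x|_2|y|_2+(C_0\ell/n)|x|_1|y|_1.$$
The heat kernel contracts both norms and $C_0\tau\le1$, so item 3 follows. ∎

#### A.6.1 The query procedure

Let $\psi(x)=\max\{-1,\min\{1,x\}\}$ and $Y=2j+2$. Let $r$ be a sufficiently large odd constant. Every call below uses fresh randomness.

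> **Algorithm 2.** $\mathsf{Level}(i,v)$
> 1. If $i=0$, return $Y\cdot\mathsf{Rough}(v)$.
> 2. Let $y$ be the median of $r$ calls to $\mathsf{Level}(i-1,v)$.
> 3. For $l=1,\dots,r$, let $y_l=\mathsf{Level}(i-1,\mathsf{Walk}(v,\tau/\ell,0))$.
> 4. Return the point of $[-Y,Y]$ nearest to
> $$y+\frac1r\sum_{l=1}^r\psi(y_l-y)+h\big(\psi(Y+y)-\psi(Y-y)\big).$$

The last term acts only near $\pm Y$. It will hold typical correct vertices in place without holding incorrect ones. Step 4 is an odd function of $(y,y_1,\dots,y_r)$ and is nondecreasing in each argument.

#### A.6.2 Two barriers

For $u\in\mathbb R^V$, define
$$\Gamma u[v]=\sum_{w\in P(v)}\mathbf T[v,w]\,\psi(u[w]-u[v]).$$
When $\Gamma u$ is summed over a set, the terms with both endpoints in that set cancel.

Let $F$ be the set of vertices at which $\mathsf{Rough}$ errs with probability more than $\delta$ or at which $\alpha[v]>h-g$. By Lemmas A.8 and A.9, $|F|=o(n)$.

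**Lemma A.10.** *There are a set $B\supseteq F$ of size $o(n)$ and vectors $U\in[0,2Y]^V$ and $\rho\in[0,2j)^V$, both vanishing outside $B$, such that:*

1. *$U=2Y$ on $F$, and $\Gamma U[v]+\beta[v]\psi(U[v])\le g/2$ whenever $U[v]<2Y$;*
2. *$\Gamma\rho[v]+\beta[v]\le g/2$ for all $v\in B$.*

*Proof.* Start with $U=2Y\mathbf 1_F$. While some vertex violates item 1, raise its value by $\min\{g/4,2Y-U[v]\}$. This process terminates. Let $B$ be the current support.

Raising $U[v]$ lowers the left side of item 1 at $v$ by at most $g/4$, and does not lower it elsewhere. So the left side is always at least $g/4$ on $B\setminus F$. It is at least $-1$ on $F$. By cancellation, its sum over $B$ equals
$$\sum_{v\in B}\psi(U[v])\big(\beta[v]-\mathbf T(v,P(v)\setminus B)\big)\le\mathbf T'(B,B).$$
With Lemma A.9, this gives
$$\frac g4|B|\le2|F|+\big(\ell^{-1/2}+|B|/n\big)|B|.$$
Whenever $|B|\le gn/16$, it follows that $|B|\le16|F|/g=o(n)$. The support starts at size $o(n)$ and grows by at most one per step, so it has size $o(n)$ throughout. Fix the final $U$ and $B$.

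Next start with $\rho=0$, and repeatedly add $g/4$ at a vertex of $B$ that violates item 2. As before, $\Gamma\rho+\beta\ge g/4$ always holds on the support of $\rho$.

Put $B_0=B$, and $B_i=\{v:\rho[v]\ge i\}$ for $i\ge1$. Sum the last inequality over $B_{i+1}$. Each pair leaving $B_{i+1}$ has $\psi\le0$, and it has $\psi=-1$ if it ends outside $B_i$. Hence
$$\frac g4|B_{i+1}|\le\mathbf T'(B_{i+1},B_i)\le\sqrt{|B_{i+1}||B_i|/\ell}+o(|B_{i+1}|).$$
Thus $|B_{i+1}|=O(|B_i|/\ell)\le|B_i|/\sqrt\ell$, and $B_{2j}$ is empty. This holds at every step, so the process terminates with $\rho<2j$. ∎

#### A.6.3 Proof of Theorem 1

Let $i^\star=\lfloor(2Y-1)/\delta\rfloor$, and for $0\le i\le i^\star$ put
$$u_i=\min\{U,\ \rho+2Y-i\delta\}.$$
We claim that, for every such $i$ and every $v$,
$$\Pr\big[Y-\sigma[v]\,\mathsf{Level}(i,v)>u_i[v]\big]\le\delta.\tag{A.6}$$
For $i=0$ we have $u_0=U$, and the claim follows from the definition of $F$.

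Assume (A.6) for some $i<i^\star$ and consider $\mathsf{Level}(i+1,v)$. By oddness we may take $\sigma[v]=1$. Write $u=u_i[v]$.

The median satisfies $y\ge Y-u$ except with probability $e^{-2r(1/2-\delta)^2}$. In that case, replacing $y$ by $Y-u$ can only lower the output. The variables $\psi(y_l-Y+u)$ are independent and lie in $[-1,1]$. Using (A.6) inside $P(v)$ and $y_l\ge-Y$ outside it, their mean is at least
$$-\Gamma u_i[v]-\alpha[v]\psi(2Y-u)-2\delta.$$
Their average falls more than $\delta$ below its mean with probability at most $e^{-r\delta^2/2}$.

Choose $r$ so that the two failure probabilities sum to at most $\delta$. Outside these failures, $Y-\mathsf{Level}(i+1,v)$ is at most the projection onto $[0,2Y]$ of
$$z=u+\Gamma u_i[v]+\big[(\alpha[v]-h)\psi(2Y-u)+h\psi(u)\big]+3\delta.$$

The bracket is at most $\beta[v]\psi(u)-g$. Indeed, if $u\ge1$, it is at most $\max\{\alpha[v],h\}\le\beta[v]-g$. If $u<1$, then $v\notin F$, so $\alpha[v]-h\le-g$; in this case also $\psi(2Y-u)=1$ and $h\le\beta[v]$. Consequently
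$$z\le\mathcal Nu_i[v],\qquad\text{where}\quad\mathcal Nx[v]=x[v]+\Gamma x[v]+\beta[v]\psi(x[v])-g+3\delta.$$

The map $\mathcal N$ is nondecreasing in every coordinate, because $\psi$ is nondecreasing and 1-Lipschitz and $\mathbf T$ is stochastic. Comparing $u_i$ with each barrier and using Lemma A.10 gives:

- if $U[v]<2Y$, then $z\le\mathcal NU[v]\le U[v]$;
- if $v\in B$, then $z\le\mathcal N(\rho+2Y-i\delta)[v]\le\rho[v]+2Y-(i+1)\delta$.

The projection of $z$ is therefore always at most $U[v]$, which is zero outside $B$. So it is at most $u_{i+1}[v]$ in all cases. This proves (A.6).

Finally, $u_{i^\star}<2j+1+\delta<Y$. Thus $\mathsf{Level}(i^\star,v)$ has sign $\sigma[v]$ with probability at least $1-\delta$, for every $v$. The oracle returns the majority sign of $O(\ell)$ independent runs.

Its recursion has $O(\ell)(2r)^{i^\star}=e^{O(j)}$ nodes. By Lemmas A.4 and A.8, each node costs $e^{O(j)}\sqrt m$ in expectation. The preprocessing is that of Lemma A.8. ∎

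### A.7 The lower bound

In this section $s$ is the block size, and $k=n/s\ge\ell^4$. We view $\sigma$ as a balanced labeling of the blocks.

#### A.7.1 A matching description of the graph

Let $p'=-\log(1-p)$ and $q'=-\log(1-q)$. For distinct blocks $i,l$, let $\pi_{il}$ be $p'$ if their labels agree and $q'$ otherwise. Set $\pi_{ii}=0$.

Between each vertex of block $i$ and each vertex of block $l$, place an independent $\mathsf{Poisson}(\pi_{il})$ number of edges. Merging parallel edges and adding the cliques gives the graph of $\mathcal D_s$.

Call the two ends of a Poisson edge *stubs*, and number the stubs at each vertex at random. Let $e_x$ be the number of stubs at vertex $x$, and $N_i$ the number in block $i$. Given $\sigma$, the probability of specified stub counts together with a specified perfect matching of the stubs is
$$\frac{c}{\prod_xe_x!}\prod_{\text{matched pairs}}\pi_{il}.\tag{A.7}$$
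The factor $c$ is the same for all balanced $\sigma$. For a vector $M$ of block counts, let $Z_\sigma(M)$ be the sum of the product in (A.7) over all perfect matchings.

The mean $\bar N=\Theta(s\ell)$ of $N_i$ does not depend on $i$ or $\sigma$. Call $(\sigma,e)$ *typical* if
$$\max_xe_x\le C\ell,\quad\max_i|N_i-\bar N|\le C\ell\sqrt s,\quad\sum_iN_i\ge\frac{n\ell}C,\quad\Big|\sum_i\sigma_iN_i\Big|\le\ell\sqrt n.$$
For a large constant $C$ this has probability $1-o(1)$. The first three conditions follow from Poisson tail bounds. The last sum has mean zero and variance $O(n\ell)$.

**Lemma A.11.** *Let $(\sigma,e)$ be typical. Let $M$ be a nonnegative integer vector with odd sum and $|M-N|_1\le\ell\sqrt n$. Then for all blocks $i,i'$,*
$$Z_\sigma(M+\mathbf 1_i)=\big(1+O(n^{-1/2})\big)\,Z_\sigma(M+\mathbf 1_{i'}).$$

*Proof.* For $t\le3\ell\sqrt n$, let $1+\epsilon_t$ be the largest such ratio over all $i,i'$ and all $M$ with $|M-N|_1\le t$. In this range each block holds an $o(1)$ fraction of the stubs, so the sums $Z_\sigma$ are positive.

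We first show that $\epsilon_t\le n^2$. Take a matching of positive weight for $M+\mathbf 1_i$, and move the extra stub $*$ to block $i'$. If its partner $y$ lies in block $i'$, choose another pair $\{x,x'\}$ that avoids this block, and rematch as $\{*,x\},\{y,x'\}$. The weight changes by a bounded factor. Each resulting matching has at most $1+M_{i'}$ preimages, which proves the bound.

Next, expand according to the partner of the extra stub:
$$Z_\sigma(M+\mathbf 1_i)=\sum_{l:\,M_l\ge1}\pi_{il}M_l\,Z_\sigma(M-\mathbf 1_l).\tag{A.8}$$
Any two values of $Z_\sigma$ on the right have ratio at most $1+\epsilon_{t+2}$. To see this, apply the definition to $M-\mathbf 1_l-\mathbf 1_{l'}$.

The coefficients in (A.8) sum to
$$\frac{p'+q'}2|M|_1+\frac{p'-q'}2\,\sigma_i\sum_l\sigma_lM_l-p'M_i.$$
By typicality, these sums for $i$ and $i'$ have ratio $1+O(n^{-1/2})$. After normalization, both coefficient vectors are at least $(q'/p')M_l/|M|_1$ at every $l\ne i,i'$. Their total variation distance is therefore at most a constant $\vartheta<1$. It follows that
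$$1+\epsilon_t\le\big(1+O(n^{-1/2})\big)(1+\vartheta\epsilon_{t+2}).$$
Iterating $O(\ell)$ times and then using the bound $n^2$ proves the lemma. ∎

Lemma A.11 and (A.8) have the following consequence.

> **(S)** Condition on a typical $(\sigma,e)$ and on at most $\sqrt n$ pairs of the matching. Any two given remaining stubs are matched with probability $O(1/(n\ell))$.

#### A.7.2 Proof of Theorem 2

Fix the algorithm's random bits. Put $Q=\sqrt{ns}/\ell^4$ and $f=\sqrt k/\ell^2\ge1$.

**A simulated run.** Give each vertex a randomly ordered list of its clique neighbors and its stubs. Answer degree and neighbor probes from these lists. When a probe finds a stub, *open* it by revealing its partner. Answer an adjacency probe positively only for distinct vertices in one block or vertices joined by an opened pair. Stop with an arbitrary output before more than $f$ pairs are opened.

We check that, with probability $1-o(1)$, this run is the true run and does not link $u$ to $v$. Condition on a typical $(\sigma,e)$.

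If fewer than $s/2$ positions of a list have been read, a new probe to it finds a stub with probability $O(\ell/s)$. At most $2Q/s$ lists have at least $s/2$ positions read, and each has $O(\ell)$ stubs. The expected number of stubs found is thus $O(Q\ell/s)=o(f)$. So the run stops early with probability $o(1)$.

Call a block *used* if it contains $u$, $v$ or an end of an opened pair. By (S), a newly revealed partner lies in an already used block with probability $O(f/k)$. This ever happens with probability $O(f^2/k)=o(1)$. Otherwise, the opened pairs form a forest on the blocks, with $u$ and $v$ in different components.

It remains to compare the answers with those of $G$. Condition on the completed simulated run and apply (S), twice when two unopened pairs are involved.

- Some negative adjacency answer is false with probability $O(Q\ell/n)$.
- Some opened pair has an unopened parallel edge with probability $O(f\ell/n)$.
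- Some probed vertex lies on two unopened parallel edges with probability $O\big(Qn\ell^4/(n\ell)^2\big)$.

All three probabilities are $o(1)$. Couple the lists of $G$ to agree with the simulated lists at every vertex without parallel edges. The two runs then agree with probability $1-o(1)$.

**Flipping a component.** Let the *view* $\mathcal V$ consist of $e$, all list orders, and the opened pairs. It determines the simulated output. Let $N'$ count the unopened stubs in each block. By (A.7),
$$\Pr[\sigma,\mathcal V]=c(\mathcal V)\,Z_\sigma(N')\prod_{\text{opened pairs}}\pi_{il},\tag{A.9}$$
where $c(\mathcal V)$ does not depend on $\sigma$.

Call $(\sigma,\mathcal V)$ *separated* if $(\sigma,e)$ is typical and the opened pairs do not connect the blocks of $u$ and $v$. We have shown that this event has probability $1-o(1)$.

For a separated pair, let $\mathcal C$ be the component of $u$'s block, so $|\mathcal C|\le f+1$. Choose an injection $\iota$ that sends each block of $\mathcal C$ to an unused block with the opposite label. Exchange the labels of $i$ and $\iota(i)$ for all $i\in\mathcal C$, and call the result $\sigma'$. This labeling is balanced, reverses $\sigma[u]\sigma[v]$, and preserves the product in (A.9).

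We have $Z_{\sigma'}(N')=Z_\sigma(N'')$, where $N''$ is obtained from $N'$ by the same exchanges. By typicality,
$$|N''-N'|_1=O(f\ell\sqrt s)=O(\sqrt n/\ell).$$
Move from $N'$ to $N''$ one stub at a time, applying Lemma A.11 at each step. This gives
$$\Pr[\sigma',\mathcal V]=(1+o(1))\Pr[\sigma,\mathcal V].$$

For every balanced labeling, the number of choices of $\iota$ is $(k/2-O(f))^{|\mathcal C|}=(1+o(1))(k/2)^{|\mathcal C|}$. For a fixed view, the map $(\sigma,\iota)\mapsto(\sigma',\iota)$ is an involution, and it turns a correct output into an incorrect one. Summing over $\sigma$, $\iota$ and $\mathcal V$ gives
$$\Pr[\text{separated and correct}]\le(1+o(1))\Pr[\text{incorrect}].$$
Hence the simulated run, and with it the true run, is correct with probability at most $1/2+o(1)$. ∎
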